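# A duality-free proof of the Benders reformulation for influence maximization with passive viewers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kahr, Leitner and Ljubić model influence maximization with passive viewers as a mixed-integer nonlinear program and show that it has an exact linear reformulation by generalized Benders cuts. Their proof relaxes the subproblems, forms a Lagrangian, and solves the Karush-Kuhn-Tucker conditions. We prove the same theorem, with the same assumptions and cut coefficients, by adding up one tangent inequality and one counting inequality per node. No duality theorem, optimality condition or submodularity result is needed. The argument also shows that the subproblems have integral optima for every seed set and that the cut coefficients are supergradients on the unit cube. It carries over to the three linear objectives of the model and to cuts at fractional points.

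**Keywords:** Influence maximization, generalized Benders decomposition, valid inequalities

## 1 Introduction

Content in an online social network is seen by many more users than pass it on. The classical *influence maximization problem* (IMP) of Kempe et al. [6] asks for a small *seed set* that maximizes the expected number of forwarding users. Kahr et al. [5] added passive viewers to this model. Their most general objective, the *expected patronage*, is a sum of concave functions of the users' numbers of views, with the seeds themselves excluded. This objective is nonlinear and non-monotone.

Several exact methods for related problems use cuts in the space of the seed variables. Wu and Küçükyavuz [9] specialized the submodular inequalities of Nemhauser and Wolsey [7] to the IMP. Güney et al. [4] applied Benders decomposition to a covering model of the IMP and related the two families of cuts. Coniglio et al. [1] studied increasing concave functions composed with a set-union operator. For the expected patronage, Kahr et al. [5] obtained an exact linearization by *generalized Benders decomposition* [3]. This result, their Theorem 6, is the basis of their algorithm and the subject of this article.

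### 1.1 Motivation for and origins of our proof

**The existing proof.** The only earlier proof known to us is the one in [5]. It first shows that the forwarding and viewing variables may be relaxed. It then invokes strong duality to express a supergradient of the value function through optimal multipliers. Finally, it determines four families of multipliers from six families of Karush-Kuhn-Tucker (KKT) conditions and substitutes them in three cases.

**A direct argument.** Exactness requires only that each cut is valid and that it is tight at its own seed set. Tightness is immediate. For validity, compare a reference seed set with any other solution and look at one node. If the node is a reference seed, or all its in-neighbors are already active, its capacity constraint bounds the change in its views. Otherwise, each additional view comes from a newly active node, which some new seed must reach. Weighting these bounds by the slopes of the objective gives the cut.

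**Earlier ideas.** The theorem, its coefficients and the notion of a saturated node are due to [5]. Tangent inequalities are the basis of outer approximation [2], and it is known that generalized Benders cuts aggregate such inequalities [8]. Charging newly active nodes to the seeds that reach them is the idea behind the cuts in [4, 9]. Closest in method is [1], where the concave function and the set union are also treated separately, for an objective that does not exclude the selected elements. What we add is the node-wise inequality (10) below, which handles the excluded seeds and produces the coefficients of [5] directly.

### 1.2 Scientific contribution and outline

- We prove Theorem 6 of [5] from the definitions. The integrality property needed there (their Lemma 5) and the supergradient property are consequences of the same inequality (Theorem 1).
- We deduce their Corollaries 1–3 on the linear objectives (Corollary 1).
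- We recover the cuts at fractional points, for which [5] reuses the KKT solution. Given the activation sets, each takes $\mathcal O(|V|^2)$ arithmetic operations (Theorem 2).

Section 2 defines the problem, Section 3 states the results, and Section 4 concludes. All proofs are in Appendix A, and they use no external result. The hardness and approximation results of [5] are not revisited.

## 2 Problem definition

### 2.1 Scenarios and influence spread

Let $V$ be a finite set of nodes and $\Omega$ a finite set of scenarios with probabilities $p^\omega>0$. Scenario $\omega$ is a simple directed graph $(V,A^\omega)$ with a subset $\underline A^\omega\subseteq A^\omega$ of *activation arcs*. Content is viewed along all arcs, but only activation arcs cause it to be forwarded. We use the following notation.

- $\mathcal N^-_\omega(j)$ and $\mathcal N_\omega(j)$ are the in- and out-neighbors of $j$ in $(V,A^\omega)$, and $d^\omega_j=|\mathcal N^-_\omega(j)|$.
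- The *activation set* $\mathcal A_\omega(i)$ contains $i$ and all nodes reachable from $i$ along activation arcs. Further, $\mathcal A_\omega(S)=\bigcup_{i\in S}\mathcal A_\omega(i)$ and $\mathcal A^-_\omega(l)=\{i: l\in\mathcal A_\omega(i)\}$.
- $\nu^\omega_j(S)=|\mathcal N^-_\omega(j)\cap\mathcal A_\omega(S)|$ is the number of views of $j$ under seed set $S$.

### 2.2 Objective functions

Node $j$ has a utility $b_j>0$ and a resistance $r_j>0$. The *patronage* (variant R) in scenario $\omega$ is

$$
\sigma^\omega_{\mathtt R}(S)=\sum_{j\in V\setminus S}g_j\big(\nu_j^\omega(S)\big),\qquad g_j(t)=\frac{b_jt}{b_jt+r_j}. \tag{1}
$$

The other variants are the *total impressions* (T), the *organic reach* (O), and the number of *forwarders* (F):

$$
\sigma^\omega_{\mathtt T}(S)=\sum_{j\notin S}\nu^\omega_j(S),\qquad
\sigma^\omega_{\mathtt O}(S)=\sum_{j\notin S}\min\{1,\nu^\omega_j(S)\},\qquad
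\sigma^\omega_{\mathtt F}(S)=|\mathcal A_\omega(S)|.
$$

In variant $\mathtt M$, one maximizes $\sum_{\omega}p^\omega\sigma^\omega_{\mathtt M}(S)$ over all $S\subseteq V$ with $|S|\le k$.

## 3 MINLP formulation and its linearization

### 3.1 MINLP formulation

Let $P_{\mathbf y}=\{\mathbf y\in\{0,1\}^V:\sum_i y_i\le k\}$. With seed variables $\mathbf y$, forwarding variables $\mathbf f$ and viewing variables $\mathbf v$, the mixed-integer nonlinear program (MINLP) of [5] for variant R is

$$
\begin{aligned}
\max\quad&\sum_{\omega\in\Omega}p^\omega\sum_{j\in V}g_j(v_j^\omega)&&&&\text{(2a)}\\
\text{s.t.}\quad&v_j^\omega\le\sum_{l\in\mathcal N^-_\omega(j)}f_l^\omega&&\forall j\in V,\ \omega\in\Omega&&\text{(2b)}\\
&f_l^\omega\le\sum_{i\in\mathcal A^-_\omega(l)}y_i&&\forall l\in V,\ \omega\in\Omega&&\text{(2c)}\\
&v_j^\omega\le d_j^\omega(1-y_j)&&\forall j\in V,\ \omega\in\Omega&&\text{(2d)}\\
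&\mathbf y\in P_{\mathbf y},\quad\mathbf f^\omega\in\{0,1\}^V,\quad\mathbf v^\omega\in\mathbb Z_+^V&&\forall\omega\in\Omega.&&\text{(2e)}
\end{aligned}
$$

A *relaxed point* of scenario $\omega$ is a triple $(\mathbf y,\mathbf f^\omega,\mathbf v^\omega)\in[0,1]^V\times[0,1]^V\times\mathbb R_+^V$ that satisfies (2b)–(2d) for this scenario. Its *value* is $\sum_j g_j(v_j^\omega)$. The Benders value function $\Phi^\omega(\mathbf y)$ is the largest value of a relaxed point with first component $\mathbf y$.

### 3.2 Linearization by generalized Benders cuts

For $\bar S\subseteq V$ with incidence vector $\bar{\mathbf y}$, define the counted views, the slopes, and the set of *saturated* nodes by

$$
\bar v_j^\omega=\nu_j^\omega(\bar S)(1-\bar y_j),\qquad
\bar m_j^\omega=\frac{b_jr_j}{(b_j\bar v_j^\omega+r_j)^2},\qquad
\bar V^\omega=\bar S\cup\{j:\nu_j^\omega(\bar S)=d_j^\omega\}. \tag{3}
$$

The cut coefficients of [5] are

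$$
\bar\rho_i^\omega=
\begin{cases}
-d_i^\omega\bar m_i^\omega&\text{if }i\in\bar S,\\[2pt]
\sum_{l\in\mathcal A_\omega(i)\setminus\mathcal A_\omega(\bar S)}\sum_{j\in\mathcal N_\omega(l)}\bar m_j^\omega&\text{if }i\in V\setminus\bar V^\omega,\\[2pt]
\sum_{l\in\mathcal A_\omega(i)\setminus\mathcal A_\omega(\bar S)}\sum_{j\in\mathcal N_\omega(l)}\bar m_j^\omega-d_i^\omega\bar m_i^\omega&\text{if }i\in\bar V^\omega\setminus\bar S,
\end{cases} \tag{4}
$$

and their linear model is

$$
\begin{aligned}
\max\quad&\sum_{\omega\in\Omega}p^\omega u^\omega&&&&\text{(5a)}\\
\text{s.t.}\quad&u^\omega\le\sigma^\omega_{\mathtt R}(\bar S)-\sum_{i\in\bar S}\bar\rho_i^\omega(1-y_i)+\sum_{i\notin\bar S}\bar\rho_i^\omega y_i&&\forall\bar S\subseteq V,\ \omega\in\Omega&&\text{(5b)}\\
&\mathbf y\in P_{\mathbf y},\quad\mathbf u\in\mathbb R_+^\Omega.&&&&\text{(5c)}
\end{aligned}
$$

**Theorem 1** (Kahr et al. [5]). *Model (5) is an exact reformulation of (2). More precisely:*

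*(a) For all $\omega\in\Omega$ and $\bar S\subseteq V$, we have $\Phi^\omega(\bar{\mathbf y})=\sigma^\omega_{\mathtt R}(\bar S)$, this value is attained at an integral point, and*

$$
\Phi^\omega(\mathbf y)\le\sigma^\omega_{\mathtt R}(\bar S)+\sum_{i\in V}\bar\rho_i^\omega(y_i-\bar y_i)\qquad\forall\mathbf y\in[0,1]^V. \tag{6}
$$

*(b) Let $\mathbf y\in P_{\mathbf y}$ be the incidence vector of $S$, and let $\mathbf u\in\mathbb R^\Omega_+$. The following are equivalent:*

- *(i) $(\mathbf u,\mathbf y)$ is feasible for (5);*
- *(ii) $u^\omega\le\sigma^\omega_{\mathtt R}(S)$ for all $\omega$;*
- *(iii) some feasible solution $(\mathbf y,\mathbf f,\mathbf v)$ of (2) satisfies $u^\omega\le\sum_jg_j(v_j^\omega)$ for all $\omega$.*

*In particular, (2) and (5) have the same optimal value and the same optimal seed sets.*

The proof treats each scenario separately. It therefore also covers the static competition of [5], where the resistances depend on $\omega$.

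### 3.3 Other metrics as objective function

**Corollary 1.** *Theorem 1 holds for $\mathtt M\in\{\mathtt T,\mathtt O,\mathtt F\}$, with $\sigma^\omega_{\mathtt M}$ in place of $\sigma^\omega_{\mathtt R}$, after the following changes.*

- *For T, set $g_j(t)=t$ and $\bar m_j^\omega=1$.*
- *For O, do the same and replace $d_j^\omega$ by $1$ in (2d) and (4). In (3), use $\bar v_j^\omega=\min\{1,\nu_j^\omega(\bar S)\}(1-\bar y_j)$ and $\bar V^\omega=\bar S\cup\{j:\nu_j^\omega(\bar S)\ge1\}$.*
- *For F, delete $\mathbf v$, (2b) and (2d), use the value $\sum_lf_l^\omega$, and set $\bar\rho_i^\omega=|\mathcal A_\omega(i)\setminus\mathcal A_\omega(\bar S)|$.*

The cuts for F are those of [4, 9].

### 3.4 Separation of generalized Benders cuts

By Theorem 1, a point with $\bar{\mathbf y}\in P_{\mathbf y}$ need only be tested against the cuts of its own seed set. Now fix a scenario, drop the index $\omega$, and let $\bar{\mathbf y}\in[0,1]^V$ be arbitrary. Put

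$$
\bar f_l=\min\Big\{1,\sum_{i\in\mathcal A^-(l)}\bar y_i\Big\},\qquad
\bar v_j=\min\Big\{d_j(1-\bar y_j),\sum_{l\in\mathcal N^-(j)}\bar f_l\Big\},\qquad
\bar m_j=g_j'(\bar v_j).
$$

Let $C=\{l:\bar f_l=1\}$ and $W=\{j:\bar v_j=d_j(1-\bar y_j)\}$. Writing $[\,\cdot\,]$ for the indicator of a condition, define

$$
\hat\rho_i=\sum_{l\in\mathcal A(i)\setminus C}\ \sum_{j\in\mathcal N(l)\setminus W}\bar m_j-[i\in W]\,d_i\bar m_i. \tag{7}
$$

**Theorem 2** (cf. [5, Theorem 7]). *For variant R, we have $\Phi(\bar{\mathbf y})=\sum_jg_j(\bar v_j)$ and*

$$
\Phi(\mathbf y)\le\Phi(\bar{\mathbf y})+\sum_{i\in V}\hat\rho_i(y_i-\bar y_i)\qquad\forall\mathbf y\in[0,1]^V.
$$

*Given the activation sets, this cut can be computed in $\mathcal O(|V|^2)$ arithmetic operations. The same holds for T with $g_j(t)=t$, and for O with $g_j(t)=t$ and $d_j$ replaced by $1$. For F it holds with $\Phi(\bar{\mathbf y})=\sum_l\bar f_l$ and $\hat\rho_i=|\mathcal A(i)\setminus C|$.*

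Thus a point $(\bar u,\bar{\mathbf y})$ with $\bar u>\Phi(\bar{\mathbf y})$ is cut off by this inequality. Any other point satisfies all cuts (5b) of the scenario, by (6).

**Remark 1.** At binary points, the multipliers computed in [5] give (7). The passage to (4) replaces the zero multipliers of constraints (2b) at seed nodes by $\bar m_j$. This step is written as an equality there, but it can increase a coefficient. For example, take two nodes, a single non-activation arc $(1,2)$, and $\bar S=\{2\}$. Then $\hat\rho_1=0$ but $\bar\rho_1=b_2/r_2$. The theorem is unaffected, and our proof treats (4) as stated.

## 4 Conclusions

The Benders reformulation of the expected patronage follows from a two-case bound on the views of a single node. The proof forms a nonnegative combination of constraints and tangents, so it can be read as a weak duality certificate. Since the resulting bound is visibly attained, no optimality conditions have to be set up or solved. The cardinality constraint is never used, so Theorem 1 remains true for any nonempty set $P_{\mathbf y}\subseteq\{0,1\}^V$.

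## A Proofs

**Proof of Theorem 1.** (a) Fix $\omega$ and $\bar S$, and drop the index $\omega$. Let

$$
n_{ij}=\big|\mathcal N^-(j)\cap\big(\mathcal A(i)\setminus\mathcal A(\bar S)\big)\big|
$$

count the in-neighbors of $j$ that $i$ activates and $\bar S$ does not. Since $n_{ij}=0$ for $i\in\bar S$, the three cases of (4) read

$$
\bar\rho_i=\sum_{j\in V}n_{ij}\bar m_j-[i\in\bar V]\,d_i\bar m_i. \tag{8}
$$

Let $(\mathbf y,\mathbf f,\mathbf v)$ be any relaxed point. Each $g_j$ is concave on $\mathbb R_+$ with $g_j'(\bar v_j)=\bar m_j\ge0$, so

$$
g_j(v_j)-g_j(\bar v_j)\le\bar m_j(v_j-\bar v_j). \tag{9}
$$

We claim that every node $j$ satisfies

$$
v_j-\bar v_j\le\sum_{i\in V}n_{ij}y_i-[j\in\bar V]\,d_j(y_j-\bar y_j). \tag{10}
$$

If $j\in\bar V$, then $\bar v_j=d_j(1-\bar y_j)$. Subtracting this from (2d) gives (10), because the sum in (10) is nonnegative.

If $j\notin\bar V$, then $\bar v_j=|\mathcal N^-(j)\cap\mathcal A(\bar S)|$. Using (2b) with $f_l\le1$ for $l\in\mathcal A(\bar S)$, and then (2c), we get

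$$
v_j-\bar v_j\le\sum_{l\in\mathcal N^-(j)\setminus\mathcal A(\bar S)}f_l\le\sum_{l\in\mathcal N^-(j)\setminus\mathcal A(\bar S)}\ \sum_{i\in\mathcal A^-(l)}y_i=\sum_{i\in V}n_{ij}y_i.
$$

Now insert (10) into (9) and sum over $j$. By (8) and $n_{ij}\bar y_i=0$,

$$
\sum_{j\in V}g_j(v_j)\le\sum_{j\in V}g_j(\bar v_j)+\sum_{i\in V}\bar\rho_i(y_i-\bar y_i).
$$

As $g_j(0)=0$, we have $\sum_jg_j(\bar v_j)=\sigma_{\mathtt R}(\bar S)$, which proves (6). For $\mathbf y=\bar{\mathbf y}$ the bound is attained by the integral point $(\bar{\mathbf y},\bar{\mathbf f},\bar{\mathbf v})$, where $\bar{\mathbf f}$ is the incidence vector of $\mathcal A(\bar S)$. This point satisfies (2b)–(2d) by the definitions of $\nu_j$ and $\mathcal A$.

(b) The cuts for $\bar S=S$ show that (i) implies (ii). The integral points from (a) show that (ii) implies (iii). Finally, (iii) gives $u^\omega\le\Phi^\omega(\mathbf y)$, and the right-hand sides of (5b) and (6) coincide, so (iii) implies (i). Hence, for each fixed $\mathbf y\in P_{\mathbf y}$, both models have optimal value $\sum_\omega p^\omega\sigma^\omega_{\mathtt R}(S)$. $\square$

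**Proof of Corollary 1.** For T, the proof above applies unchanged, with equality in (9).

For O, it applies with $1$ in place of $d_j$. Indeed, $\bar v_j=1-\bar y_j$ for $j\in\bar V$, and $\bar v_j=0=|\mathcal N^-(j)\cap\mathcal A(\bar S)|$ for $j\notin\bar V$. Moreover, $(\bar{\mathbf y},\bar{\mathbf f},\bar{\mathbf v})$ satisfies the modified constraints and has value $\sigma_{\mathtt O}(\bar S)$.

For F, the bounds $f_l\le1$ and (2c) give

$$
\sum_{l\in V}f_l\le|\mathcal A(\bar S)|+\sum_{l\notin\mathcal A(\bar S)}\ \sum_{i\in\mathcal A^-(l)}y_i=\sigma_{\mathtt F}(\bar S)+\sum_{i\in V}|\mathcal A(i)\setminus\mathcal A(\bar S)|\,(y_i-\bar y_i),
$$

with equality at $(\bar{\mathbf y},\bar{\mathbf f})$. In all three variants, part (b) follows from part (a) as before. $\square$

**Proof of Theorem 2.** By construction, $(\bar{\mathbf y},\bar{\mathbf f},\bar{\mathbf v})$ is a relaxed point. Let $(\mathbf y,\mathbf f,\mathbf v)$ be another one. Each $\bar f_l$ and each $\bar v_j$ equals one of its two upper bounds. Subtracting this equation from the same bound on $f_l$ or $v_j$ yields

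$$
f_l-\bar f_l\le[l\notin C]\sum_{i\in\mathcal A^-(l)}(y_i-\bar y_i),\qquad
v_j-\bar v_j\le
\begin{cases}
-d_j(y_j-\bar y_j)&\text{if }j\in W,\\
\sum_{l\in\mathcal N^-(j)}(f_l-\bar f_l)&\text{if }j\notin W.
\end{cases}
$$

Inserting these bounds into (9) and summing over $j$ gives

$$
\sum_jg_j(v_j)\le\sum_jg_j(\bar v_j)+\sum_i\hat\rho_i(y_i-\bar y_i).
$$

Taking $\mathbf y=\bar{\mathbf y}$ shows that $\Phi(\bar{\mathbf y})=\sum_jg_j(\bar v_j)$, and the cut follows. The argument is identical for T and O. For F, sum the first bound over $l$.

For the running time, compute in turn $\bar{\mathbf f}$, $\bar{\mathbf v}$, the inner sums of (7), and $\hat{\boldsymbol\rho}$. Each step evaluates $|V|$ sums of $\mathcal O(|V|)$ terms. $\square$
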